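# Group-Conditional Online Conformal Prediction: Sharp Bounds on Iterate Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online conformal prediction with $k$ overlapping groups. For the standard gradient descent algorithm, the coverage error on each group is proportional to one coordinate of the iterate, and the existing bound on this iterate grows like $\sqrt T$. Ramalingam, Kiyani and Roth (2025) conjectured much slower growth, possibly none, when group membership is binary. We determine the true growth. The iterates are bounded independently of $T$, and the best such bound is $\exp(\frac12k\log k\pm O(k))$. However, the existing bound is tight in the horizon, the number of groups and the learning rate $\eta$, until $\eta T$ reaches $k^{(1-\delta)k}$ for any fixed $\delta>0$. Our upper bound is a sharp form of the perceptron cycling theorem, and it extends to FTRL with any smooth and strongly convex regularizer.

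We also ask what an arbitrary algorithm can achieve. At target miscoverage rate $\alpha$, the minimax cumulative error has order $\min\{\sqrt{\alpha T\log k},2^k\}$, apart from a transition range in which our bounds differ by at most $O(\sqrt{\log k})$.

## 1 Introduction

A prediction set that is right 90% of the time can still be wrong on most members of a subpopulation. Consider a hospital that reports an interval for each patient's length of stay. It wants the advertised coverage for elderly patients, for diabetic patients and for emergency admissions. These groups overlap, and the patient population changes over time.

A natural solution keeps one parameter per group, and sets each patient's threshold to the sum of the relevant parameters. These parameters go up after a miss and down after a success. Each parameter then records the accumulated coverage error of its group, so the coverage guarantee is exactly a statement about the *stability* of the iterates.

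With a single group, stability is easy to see: a very large threshold always covers, and is therefore pulled back. With overlapping groups, a large positive parameter can cancel a large negative one, and nothing obviously pulls back either. Ramalingam et al. [20] bounded the iterates by $O(\sqrt T)$ and showed that this is tight for real-valued group weights. For ordinary binary groups, they conjectured much slower growth, and perhaps a bound depending only on the number of groups. Our answer has two sides.

> With binary groups the iterates do stop growing, but in the worst case they first grow at the full $\sqrt T$ rate for a superexponentially long time.

### 1.1 Contribution

Our results concern the gradient descent algorithm (Section 2) and the limits of all algorithms (Section 3). Below, $s$ is the largest number of groups containing one individual.

- We first settle the conjecture quantitatively.
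  - The iterates never exceed $8\sqrt s\,(2s)^{k/2}$. For fixed $k$ and $\eta$, the coverage gap of a group is thus $O(1/n)$ on every time window in which it appears $n$ times. A bound of the same form holds for *Follow the Regularized Leader* (FTRL) (Theorem 1).
  - The bound $O(\sqrt{\eta T(1+\eta k)})$ of [20] is attained by binary groups, up to $\eta T=k^{(1-\delta)k}$ (Theorem 2).
  - The worst case over all horizons is $\Theta(k)$ for $s=2$. For every $s\ge3$ it is at least exponential in $k$, and equals $s^{k/2}$ up to a factor $2^{O(k)}$ (Theorem 3).

- We then bound the minimax coverage error (Theorem 4). No algorithm improves on the $\sqrt T$ rate before an exponential horizon. Gradient descent is suboptimal by a factor of order at least $\sqrt{k/\log k}$ at moderate horizons, and by a superexponential factor in the long run.

### 1.2 Related work

**Online conformal prediction.** Gibbs and Candès [12] introduced the adversarial coverage objective. Bastani et al. [7] obtained group-conditional guarantees under a smoothness condition on the scores. Ramalingam et al. [20] proposed the algorithm studied here, called GCACI. Liu et al. [16] developed parameter-free methods for marginal coverage, and Bharti et al. [8] did so for groups. For bounded scores and fixed $k$, the comparison in [8] lists coverage gaps of $O(\sqrt{\log T/T})$ for their method and $O(1/\sqrt{\eta T})$ for GCACI.

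**Iterate stability.** We read the coverage error of FTRL off its iterate. Zhang et al. [23] used this argument for a single group, including a discounted error, and [20] used it for multiple groups. Angelopoulos et al. [5] studied vanishing average gradients for general losses.

**Perceptron cycling.** The perceptron's weights stay bounded on any finite dataset, separable or not [9, 17]. This fact also underlies herding [11]. Once GCACI is viewed as a perceptron, the existence of *some* horizon-free bound follows from this classical theorem, and we do not claim that as new. Amaldi and Hauser [3] gave quantitative versions in terms of condition numbers. To our knowledge, the sharp exponent for binary data and the extension to FTRL are new.

Our potential is a maximum over subspaces. Such potentials appear in the analysis of polyhedral hysteresis operators [14], with offsets depending only on the dimension; see also the invariant sets of [10]. Paying for the worst angle once per dimension gives $k^{O(k^2)}$ on binary vectors. We let the offset depend on the subspace, which makes these costs telescope. Our lower bounds use the ill-conditioned matrices of Alon and Vu [2], which build on Håstad [13].

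**Balancing games.** For $\alpha=1/2$, the problem in Section 3 is a vector balancing game. Spencer [21, 22] developed exponential potentials and max-norm lower bounds for such games. Lagarias [15] and Bárány [6] analyzed finite vector families at infinite horizon, which yields the order $2^k$ in that case. Our addition is the finite-horizon lower bound for binary vectors, with its dependence on $\alpha$.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x(i)$ for the $i$-th coordinate of $x$, and $e_i$ for the $i$-th standard basis vector. Logarithms are natural unless a base is shown. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Stability with binary groups

**Setting.** Fix a target miscoverage rate $\alpha\in(0,1/2]$. Round $t$ proceeds as follows.

1. The environment reveals a membership *pattern* $g_t\in\{0,1\}^k$ with at most $s$ ones. We call $s$ the *overlap*. The zero pattern is allowed.
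2. The learner picks a threshold $\tau_t\in\mathbb R$.
3. The environment reveals a score $y_t\in[0,1]$. The round is a *miss* if $\tau_t<y_t$, and is *covered* otherwise.

Define
$$
\xi_t:=\mathbf 1[\tau_t<y_t]-\alpha,\qquad S_t:=\sum_{j=1}^t\xi_jg_j .
$$
If group $i$ has appeared $n$ times by round $T$, its empirical coverage differs from $1-\alpha$ by $|S_T(i)|/n$. The goal is to keep $\|S_T\|_\infty$ small.

### 2.1 Preliminary

GCACI is online gradient descent on the pinball loss. With learning rate $\eta\in(0,1]$ and $\theta_1=0$, it sets
$$
\tau_t=\langle\theta_t,g_t\rangle,\qquad \theta_{t+1}=\theta_t+\eta\xi_tg_t=\eta S_t .
$$
Let $W_T(k,s)$ be the supremum of $\|\theta_{T+1}\|_\infty$ over all input sequences, so that the worst coverage error is $W_T(k,s)/\eta$. Padding with zero patterns shows that $W_T$ is nondecreasing in $T$. Write $W_\infty:=\sup_TW_T$.

A miss implies $\tau_t<1$, and a covered round implies $\tau_t\ge0$. Hence $\xi_t\tau_t\le1$, and expanding $\|\theta_{t+1}\|^2$ gives the bound of [20],
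$$
W_T(k,s)\le\sqrt{\eta T(2+\eta s)}. \tag{1}
$$

More generally, FTRL uses $\tau_t=\langle\theta_t,g_t\rangle$ with $\theta_{t+1}=\nabla\Psi(S_t)$, where $\Psi$ is the convex conjugate of the regularizer. We assume that $\Psi$ is $\mu$-strongly convex and $L$-smooth, with minimum value $\Psi(0)=0$. Let $\kappa:=L/\mu$. GCACI corresponds to $\Psi(S)=\frac\eta2\|S\|^2$, for which $\mu=L=\eta$.

### 2.2 Subspace potential

The proof of Eq. (1) allows the squared norm to grow in every round. We replace it by a potential that never grows.

Let $\mathcal A\subset\mathbb R^k$ be a finite set of vectors with norm at most $R$, where $R>0$. A *flat* is a subspace spanned by a subset of $\mathcal A$, including $\{0\}$. For a flat $V$, let $\mathrm{vol}(V)$ be the smallest volume of a parallelepiped spanned by a basis of $V$ taken from $\mathcal A$, with $\mathrm{vol}(\{0\})=1$. Define
$$
H(V):=\frac{R^{\dim V}}{\mathrm{vol}(V)},\qquad H_{\max}:=\max_VH(V).
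$$
Given $\beta>0$, call a move from $S$ to $S'$ *admissible* if either

- $S'=S+wv$ for some $w\ge0$ and $v\in\mathcal A$ with $\langle\nabla\Psi(S'),v\rangle\le\beta$; or
- $S'=\lambda S$ for some $\lambda\in[0,1]$.

**Lemma 1.** *Every $S$ reached from $0$ by finitely many admissible moves satisfies*
$$
\mu\|S\|\le\|\nabla\Psi(S)\|\le\frac{4\beta}{R}(1+\kappa)^{k/2}H_{\max}.
$$
*If $\mathcal A\subset\mathbb Z^k$ and $R\ge1$, then $H_{\max}\le R^k$.*

The proof, in Appendix A.1, uses
$$
\Psi_V(S):=\min_{z\in V}\Psi(S+z),\qquad
\Phi(S):=\max_{V\text{ flat}}\left[\Psi_V(S)+\frac{\rho(V)^2}{2L}\right], \tag{2}
$$
where
$$
\rho(V):=\frac{4\beta}{R}\left(\gamma^{\dim V}-1\right)H(V),\qquad\gamma:=\sqrt{1+\kappa}.
$$
A move inside the maximizing flat does not change that flat's term. The offsets $\rho(V)$ are chosen so that an admissible move in any other direction cannot increase it.

### 2.3 Horizon-free coverage

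**Theorem 1 (Main result).** *On every input sequence with overlap $s$, FTRL satisfies, for all $t$,*
$$
\|\theta_t\|\le B:=\frac{4(1+Ls)}{\sqrt s}\big((1+\kappa)s\big)^{k/2}.
$$
*Moreover, $\big\|\sum_{t=a}^b\xi_tg_t\big\|\le2B/\mu$ for all $a\le b$. In particular, GCACI satisfies $W_\infty(k,s)\le8\sqrt s\,(2s)^{k/2}$.*

This proves the strong form of the conjecture. For fixed $k$ and $\eta$, it improves on Eq. (1) in two ways.

- A group's coverage converges to $1-\alpha$ whenever the group appears infinitely often. Eq. (1) gives this only if the group appears much more than $\sqrt T$ times.
- The guarantee on a window does not deteriorate with the window's starting time.

Lemma 1 places no restriction on step lengths, so it covers several other algorithms as well.

**Corollary 1.** *Let all iterates start at zero, and let $a\le b$ be arbitrary.*

1. *(Decaying rates.) GCACI with learning rates $1\ge\eta_1\ge\eta_2\ge\dots>0$ satisfies $\big\|\sum_{t=a}^b\xi_tg_t\big\|\le16\sqrt s\,(2s)^{k/2}/\eta_b$.*
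2. *(Discounting.) For any $\lambda_t\in[0,1]$, set $\theta_t=\nabla\Psi(\lambda_t\tilde S_{t-1})$ and $\tilde S_t=\lambda_t\tilde S_{t-1}+\xi_tg_t$. Then $\|\tilde S_t\|\le B/\mu$.*
3. *(Multigroup debiasing.) If $|y_t|\le1$ and $\eta s\le1$, the update $\theta_{t+1}=\theta_t+\eta(y_t-\tau_t)g_t$ satisfies $\big\|\sum_{t=a}^b(y_t-\tau_t)g_t\big\|\le8(2s)^{k/2}/\eta$.*
4. *(Perceptron.) On examples in $\{\pm1\}^k$ with arbitrary labels, the perceptron's weight vector has norm at most $4\sqrt k\,(2k)^{k/2}$.*

For $\eta_t=t^{-1/2}$ and fixed $k$, the first item gives a coverage gap of $O(T^{-1/2})$ on groups of linear size. The rate listed for this schedule in [8] is $O(T^{-1/4})$.

### 2.4 Matching lower bounds

The constant in Theorem 1 is very large, so one might hope for slower growth than Eq. (1) well before this ceiling is reached. The next result rules that out.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. There are $c,k_0>0$ such that for all $k\ge k_0$, all $\eta\in(0,1]$ and all $T$ with $30(1+\eta k)/\alpha\le\eta T\le k^{(1-\delta)k}$,*
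$$
c\sqrt{\eta T(1+\eta k)}\le W_T(k,k)\le\sqrt{\eta T(2+\eta k)} .
$$

The ceiling itself changes abruptly between overlap two and overlap three.

**Theorem 3.** *There is an absolute constant $c>0$ such that for all $\alpha\in(0,1/2]$, $\eta\in(0,1]$ and $k\ge2$,*
$$
k/2\le W_\infty(k,2)\le(1+2\eta)k,
$$
*and for $3\le s\le k$,*
$$
\max\left\{2^{k/3-2},\,(cs)^{k/2}\right\}\le W_\infty(k,s)\le8\sqrt s\,(2s)^{k/2}.
$$

Since GCACI is deterministic, these lower bounds hold on sequences fixed in advance. They come from ill-conditioned families of patterns. Exponential growth can also occur with very simple groups.

**Example 1 (Nested groups).** Let $k\ge2$ and allow only the patterns $e_1+\dots+e_j$, $1\le j\le k$, as for groups defined by age thresholds. There is a sequence on which the smallest group appears at least $2^{k-2}/\eta$ times and GCACI misses it *every time* (Appendix A.4). In contrast, running a separate one-group instance for each pattern keeps $\|S_t\|_\infty\le k(1+1/\eta)$.

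## 3 Minimax coverage

We now ask how much of this behavior is specific to gradient descent.

### 3.1 Preliminary

Let $\mathcal V_T(k)$ be the infimum over randomized learners of the supremum over environments of $\mathbb E\|S_T\|_\infty$. The overlap is unrestricted, and the environment may adapt to past outcomes.

A learner can force a miss by predicting $-1$, and force coverage by predicting $1$. Such predictions are uninformative, but allowing them makes a lower bound stronger, because it then applies however large the prediction sets may be. The upper bounds below use these predictions and serve only to show tightness.

### 3.2 Main result

**Theorem 4.** *There is an absolute constant $c>0$ such that whenever $\alpha\in(0,1/2]$ and $\alpha T\ge\log(2k)$,*
$$
c\min\left\{\sqrt{\alpha T},\,2^k\right\}\le\mathcal V_T(k)\le\min\left\{2\sqrt{\alpha T\log(2k)},\,2^{k-1}\right\}.
$$
*If also $\alpha T\le4^{k-\sqrt k}$, then $\mathcal V_T(k)\ge c\sqrt{\alpha T\log(2k)}$.*

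The bounds match up to constants unless $4^{k-\sqrt k}<\alpha T<4^k$, where they differ by $O(\sqrt{\log(2k)})$. We note two consequences for fixed $\alpha$.

- At horizons subexponential in $k$, no algorithm can improve the power of $T$ in the guarantees of [8, 20], even with binary groups.
- In the range of Theorem 2, GCACI has worst-case error of order $\sqrt{T(k+1/\eta)}$, while $O(\sqrt{T\log k})$ is achievable. In the long run, its error is at least $(ck)^{k/2}$, while $2^{k-1}$ is achievable.

The usual way to prove such a lower bound is to present a vector orthogonal to the gradient of a potential. A useful binary vector with this property need not exist. We therefore reserve some groups as binary digits, which together encode a correction that nearly cancels the first-order term. The small remainder is chosen to produce the factor $\alpha$.

## 4 Conclusion

Binary membership makes the iterates of GCACI bounded, with worst-case size $\exp(\frac12k\log k\pm O(k))$. At all but astronomical horizons, it gives no worst-case improvement over real-valued group weights. An explanation of small iterates on real data must therefore use more than binary membership.

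Three questions remain open: the $2^{O(k)}$ factor in Theorem 3, the transition range in Theorem 4, and which families of groups beyond overlap two admit polynomial bounds.

# Appendix

**Organization.** Appendix A proves the results of Section 2: first the upper bounds, then the tools for the lower bounds, and then their applications. Appendix B proves Theorem 4.

## A Detail of Section 2

### A.1 Upper bounds

**Proof of Lemma 1.**

*Step 1: growth of the offsets.* Let $V$ be a flat of dimension $j$, and let $v\in\mathcal A\setminus V$. Put $V'=\mathrm{span}(V\cup\{v\})$ and $h=\mathrm{dist}(v,V)\in(0,R]$. Appending $v$ to a minimizing basis of $V$ shows that $\mathrm{vol}(V')\le h\,\mathrm{vol}(V)$. Hence $H(V)/h\le H(V')/R$.

Hadamard's inequality gives $H(V)\ge1$, so $\beta+R\rho(V)\le\beta H(V)(4\gamma^j-3)$. Since $3\gamma\ge3\sqrt2>4$,
$$
\frac{\gamma(\beta+R\rho(V))}{h}\le\frac\beta RH(V')\left(4\gamma^{j+1}-3\gamma\right)<\rho(V').
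$$
Square this, and use $\gamma^2=1+\kappa$ and $(\beta+R\rho(V))/h\ge\rho(V)$, to obtain
$$
\rho(V')^2-\rho(V)^2>\frac{\kappa\,(\beta+R\rho(V))^2}{h^2}. \tag{3}
$$

*Step 2: two convexity estimates.* Fix a point $S'$. Let $S^V$ minimize $\Psi$ on $S'+V$, and put $\theta^V=\nabla\Psi(S^V)$. Then $\theta^V\perp V$.

An $L$-smooth convex function satisfies
$$
\Psi(x)\ge\Psi(y)+\langle\nabla\Psi(y),x-y\rangle+\frac{\|\nabla\Psi(x)-\nabla\Psi(y)\|^2}{2L}
$$
for all $x,y$ [18, Theorem 2.1.5]. Taking $x=S'$ and $y=S^V$ gives
$$
\|\nabla\Psi(S')-\theta^V\|^2\le2L\big(\Psi(S')-\Psi_V(S')\big). \tag{4}
$$
Let $p=\langle\theta^V,v\rangle$. For $x\in\mathbb R$ and $z\in V$, the vector $S'+xv+z-S^V$ lies in $xv+V$. Its norm is at least $|x|h$, and its inner product with $\theta^V$ is $xp$. Strong convexity at $S^V$ therefore gives
$$
\Psi_V(S'+xv)\ge\Psi_V(S')+xp+\frac\mu2x^2h^2. \tag{5}
$$
Minimizing both sides over $x$,
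$$
\Psi_V(S')-\Psi_{V'}(S')\le\frac{p^2}{2\mu h^2}. \tag{6}
$$

*Step 3: $\Phi$ does not increase.* Consider an admissible move $S'=S+wv$, and let $V$ attain the maximum in Eq. (2) at $S'$. It suffices to show $\Psi_V(S)\ge\Psi_V(S')$. If $v\in V$, the two are equal, so suppose $v\notin V$.

Comparing $V$ with the flat $\{0\}$ gives $\Psi(S')-\Psi_V(S')\le\rho(V)^2/(2L)$. By Eq. (4), $\|\nabla\Psi(S')-\theta^V\|\le\rho(V)$. Admissibility then yields
$$
p\le\beta+R\rho(V).
$$
Comparing $V$ with $V'$ and using Eq. (6) gives $\rho(V')^2-\rho(V)^2\le\kappa p^2/h^2$. By Eq. (3),
$$
|p|>\beta+R\rho(V).
$$
The last two displays force $p<0$. Eq. (5) with $x=-w$ now gives $\Psi_V(S)\ge\Psi_V(S')$.

For a move $S'=\lambda S$, note that each $\Psi_V$ is convex and nonnegative, with $\Psi_V(0)=0$. Hence $\Psi_V(\lambda S)\le\Psi_V(S)$.

*Step 4: conclusion.* For every reachable $S$, smoothness gives
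$$
\|\nabla\Psi(S)\|^2\le2L\Psi(S)\le2L\Phi(S)\le2L\Phi(0)=\max_V\rho(V)^2,
$$
and strong convexity gives $\mu\|S\|\le\|\nabla\Psi(S)\|$. Finally, the Gram determinant of linearly independent integer vectors is a positive integer. So $\mathrm{vol}(V)\ge1$ when $\mathcal A\subset\mathbb Z^k$. ∎

**Proof of Theorem 1.** Let $\mathcal A$ consist of all patterns with at most $s$ ones and their negatives, and let $R=\sqrt s$. Round $t$ moves $S_{t-1}$ by $|\xi_t|\le1$ times $v=\mathrm{sign}(\xi_t)g_t$.

We have $\langle\theta_t,v\rangle<1$ on a miss and $\langle\theta_t,v\rangle\le0$ otherwise. Since $\|\theta_{t+1}-\theta_t\|\le L\sqrt s$, it follows that $\langle\theta_{t+1},v\rangle\le1+Ls$. Apply Lemma 1 with $\beta=1+Ls$. The window bound follows from $\|S_b-S_{a-1}\|\le2B/\mu$. For GCACI, use $\kappa=1$ and $1+\eta s\le2s$. ∎

**Proof of Corollary 1.** In item 2, each round is a shrinking move followed by a move as in Theorem 1. For the other items, apply Lemma 1 to the iterate itself, with $\Psi=\frac12\|\cdot\|^2$.

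In item 1, take $\beta=1+s$, so that $\|\theta_t\|\le B':=8\sqrt s\,(2s)^{k/2}$. Summation by parts, as in [4], gives
$$
\left\|\sum_{t=a}^b\frac{\theta_{t+1}-\theta_t}{\eta_t}\right\|\le\frac{B'}{\eta_b}+\frac{B'}{\eta_a}+B'\left(\frac1{\eta_b}-\frac1{\eta_a}\right)=\frac{2B'}{\eta_b}.
$$

In item 3, $\langle\theta_{t+1},g_t\rangle$ lies between $\tau_t$ and $y_t$. The move along $\mathrm{sign}(y_t-\tau_t)g_t$ is thus admissible with $\beta=1$, and the sum equals $(\theta_{b+1}-\theta_a)/\eta$.

In item 4, the perceptron adds a signed example $v$ only if $\langle\theta,v\rangle\le0$. Take $\beta=k$ and $R=\sqrt k$. ∎

### A.2 From matrices to input sequences

For an invertible $A\in\{0,1\}^{n\times n}$, let $d_i$ be the $\ell_1$ norm of row $i$ of $A^{-1}$. Define
$$
\chi(A):=\max_{i,j}|(A^{-1})_{ij}|,\qquad m(A):=\max_id_i,\qquad f(A):=\Big(\sum_id_i^2\Big)^{1/2}.
$$
Then $\chi\le m\le n\chi$ and $f^2\le nm^2$.

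The next lemma turns such a matrix into an input sequence. Its auxiliary groups exploit the overshoot of gradient steps, which is the source of the $\eta k$ term in Theorem 2.

**Lemma 2.** *Let $A$ be as above, with at most $s_0$ ones per row. Let $D\ge0$ be an integer with $n+2D\le k$, and put $\Lambda=1+\alpha\eta D$. There is a sequence with overlap at most $s_0+2D$ and length at most*
$$
\frac{3f(A)^2(2\Lambda+\eta s_0)}{\alpha\eta}
$$
*after which GCACI has $\|\theta\|_\infty\ge\Lambda m(A)/2$.*

**Proof.** Let $x$ denote the first $n$ coordinates of $\theta$, and let $a_1,\dots,a_n$ be the rows of $A$. Split the next $2D$ coordinates into two blocks of size $D$, and let $X$ be the sum of $\theta$ over both blocks.

*Recharging.* Suppose $X\ge-\alpha\eta D$. We claim that at most two rounds give $X\ge\alpha\eta D$ without changing $x$. Nothing is needed if this already holds, which includes the case $D=0$.

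- If $0\le X<\alpha\eta D$, one block has nonnegative sum. Present its indicator with score $0$. The round is covered, and $X$ moves into $[-\alpha\eta D,0)$.
- If $X\in[-\alpha\eta D,0)$, present the indicator of both blocks with score $1$. The round is a miss, and $X$ increases by $2(1-\alpha)\eta D\ge2\alpha\eta D$.

*Main rounds.* Choose $i$ with $d_i=m(A)$. For $\sigma\in\{\pm1\}$, let $b$ be $\sigma$ times row $i$ of $A^{-1}$, and consider
$$
\sum_{j:\,b(j)>0}|b(j)|+\alpha\eta D\sum_{j:\,b(j)<0}|b(j)|. \tag{7}
$$
Its values for the two signs add up to $\Lambda m(A)$. Fix $\sigma$ for which it is at least $\Lambda m(A)/2$. Put $\varepsilon(j)=1$ if $b(j)>0$, and $\varepsilon(j)=-1$ otherwise. Repeat the following as long as some $j$ qualifies.

- If $\varepsilon(j)=1$ and $\langle x,a_j\rangle<1$, present $a_j$ with score $1$. This is a miss.
- If $\varepsilon(j)=-1$ and $\langle x,a_j\rangle\ge-\alpha\eta D$, recharge, and then present $a_j$ together with both blocks, with score $0$. The threshold is $\langle x,a_j\rangle+X\ge0$, so the round is covered.

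The second type of main round decreases $X$ by $2\alpha\eta D$, so the condition $X\ge-\alpha\eta D$ is preserved.

*Length.* We follow Novikoff's argument [19]. Each main round adds $w\varepsilon(j)a_j$ to $x$, where $w\in[\alpha\eta,\eta]$ and $\varepsilon(j)\langle x,a_j\rangle\le\Lambda$. Let $Z$ be the sum of these values $w$ so far. Then $\|x\|^2\le Z(2\Lambda+\eta s_0)$.

The vector $u=A^{-1}\varepsilon$ satisfies $\|u\|\le f(A)$ and $\langle u,\varepsilon(j)a_j\rangle=1$. Thus $Z=\langle u,x\rangle\le f(A)\|x\|$, which gives $Z\le f(A)^2(2\Lambda+\eta s_0)$. There are at most $Z/(\alpha\eta)$ main rounds, each preceded by at most two recharging rounds.

When no $j$ qualifies, $\sigma x(i)=\sum_jb(j)\langle x,a_j\rangle$ is at least the quantity in Eq. (7). ∎

### A.3 Constructing the matrices

Alon and Vu [2] proved that the maximum of $\chi(A)$ over invertible $n\times n$ binary matrices is at least $2^{\frac12n\log_2n-(2+o(1))n}$. Using the identity matrix for small $n$, we obtain an absolute constant $c_0>0$ and, for every $n$, a binary matrix $A_n$ with
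$$
\max\{1,(c_0n)^{n/2}\}\le\chi(A_n)\le n^{n/2}. \tag{8}
$$
The upper bound follows from Cramer's rule and Hadamard's inequality. We combine matrices by two operations.

**Chaining.** Supermultiplicativity of the extremal value of $\chi$ is also in [2]. We need the following explicit form. Suppose $\chi(A)=|(A^{-1})_{ij}|\ge1$ and $\chi(C)=|(C^{-1})_{i'j'}|\ge1$. Then
$$
\begin{pmatrix}A&0\\e_{j'}e_i^\top&C\end{pmatrix}^{-1}
=\begin{pmatrix}A^{-1}&0\\-C^{-1}e_{j'}e_i^\top A^{-1}&C^{-1}\end{pmatrix}.
$$
The combined matrix is binary and has $\chi=\chi(A)\chi(C)$. One row of $C$ gains a single one, and the rows of $A$ gain none.

**Doubling.** Choose $i$ with $d_i=m:=m(A)\ge1$. Extend the linear system with matrix $A$ by three unknowns $x_1,x_2,x_3$ and three equations
$$
x(i)+x_1=b_1,\qquad x(i)+x_2=b_2,\qquad x_1+x_2+x_3=b_3 .
$$
The new matrix is binary and invertible, and its new rows have at most three ones. Since $x_3=b_3-b_1-b_2+2x(i)$, the new rows of the inverse have $\ell_1$ norms $m+1$, $m+1$ and $2m+3$. The new values $m',f'$ therefore satisfy
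$$
m'=2m+3\in[2m,5m],\qquad \frac{f'^2}{m'^2}\le\frac14\cdot\frac{f^2}{m^2}+3. \tag{9}
$$

**Lemma 3.** *Fix $\delta\in(0,1)$. For all sufficiently large $k$ and all $1\le M\le k^{(1-\delta)k/2}$, there is an invertible binary matrix of size at most $(1-\delta/4)k$ with $M/5\le m\le M$ and $f^2\le5m^2$.*

**Proof.** We choose a starting matrix $C$ with $1\le m(C)\le M$, and double it as many times as possible while keeping $m\le M$. Let $j$ be the number of doublings. By Eq. (9), the final matrix has $m>M/5$ and
$$
\frac{f^2}{m^2}\le4^{-j}\frac{f(C)^2}{m(C)^2}+4. \tag{10}
$$
If $M<k^3$, take $C=(1)$. Then Eq. (10) is at most $5$, and the final size is $1+3j=O(\log k)$.

Otherwise, put $n=\lfloor k/\log^2k\rfloor$ and $\chi=\chi(A_n)$, which exceeds one for large $k$. Let $q\ge0$ be the largest integer with $\chi^q\le M/k^3$. Let $C$ be a chain of $q$ copies of $A_n$, or $C=(1)$ if $q=0$. By Eq. (8),
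$$
qn\le\frac{2\log M}{\log(c_0n)}\le(1-\delta+o(1))k.
$$
In particular $C$ has size at most $k$, and
$$
\frac{M}{k^3\chi}<\chi^q\le m(C)\le k\chi^q\le\frac M{k^2}.
$$
The lower estimate gives $2^j\le k^3n^{n/2}$, so $j=O(k/\log k)$. The final size is therefore at most $(1-\delta+o(1))k$.

The upper estimate gives $5^{j+1}>k^2$. For $k\ge5$ this implies $j\ge2$, and then $16^j\ge5^{j+1}>k^2$. Hence $4^j>k\ge f(C)^2/m(C)^2$, and Eq. (10) is again at most $5$. ∎

### A.4 Proofs of the matching bounds

**Proof of Theorem 2.** The upper bound is Eq. (1). For the lower bound, set
$$
M=\sqrt{\frac{\alpha\eta T}{30(1+\eta k)}},\qquad D=\lfloor\delta k/8\rfloor .
$$
The assumptions give $1\le M\le k^{(1-\delta)k/2}$. Take the matrix from Lemma 3. Its size $n$ satisfies $n+2D\le k$, so Lemma 2 applies with $s_0=n$.

Since $2\Lambda+\eta n\le2(1+\eta k)$ and $f^2\le5M^2$, the sequence has length at most $30M^2(1+\eta k)/(\alpha\eta)=T$. For large $k$ we have $D\ge\delta k/16$, so $\Lambda\ge\alpha\delta(1+\eta k)/16$. Therefore
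$$
W_T(k,k)\ge\frac{\Lambda M}{10}\ge\frac{\alpha^{3/2}\delta}{160\sqrt{30}}\sqrt{\eta T(1+\eta k)}.\qquad∎
$$

**Proof of Theorem 3.** All three lower bounds use Lemma 2 with $D=0$.

- For $s=2$, take the rows $e_1,\ e_1+e_2,\ \dots,\ e_{k-1}+e_k$. Every entry in the last row of the inverse is $\pm1$, so $m=k$.
- For $s\ge3$, start from $(1)$ and double $\lfloor(k-1)/3\rfloor$ times. This gives $m\ge2^{k/3-1}$, with at most three ones per row.
- Also for $s\ge3$, split $k$ into $\lceil k/(s-1)\rceil$ nearly equal integers $n_l$. Each lies between $\lfloor(s-1)/2\rfloor\ge s/4$ and $s-1$. Chain the matrices $A_{n_l}$, appending one at a time. Each row then has at most $s$ ones, and $m\ge\chi\ge(c_0s/4)^{k/2}$. Take $c=c_0/8$.

The upper bound for $s\ge3$ is Theorem 1.

For $s=2$, we use an invariant of the kind used for greedy edge orientation [1]. Fix $b>1+2\eta$, and let $c_l=b(k+1-l)$ for $1\le l\le k+1$. Writing $|u|$ for the size of the support of $u$, define
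$$
\Gamma(\theta):=\max_{u\in\{-1,0,1\}^k}\left[\langle u,\theta\rangle-\sum_{l=1}^{|u|}c_l\right].
$$
As in the proof of Theorem 1, each update has the form $\theta'=\theta+wv$, with $w>0$, $v=\pm g_t$ and $\langle\theta',v\rangle\le1+2\eta$.

Let $u$ attain $\Gamma(\theta')$, and put $l=|u|$. Removing or adding one support element cannot improve $u$. Hence $u(i)\theta'(i)\ge c_l$ on the support, and $|\theta'(i)|\le c_{l+1}$ off it.

Suppose $\langle u,v\rangle>0$. Then one nonzero coordinate of $v$ agrees with $u$. The other, if there is one, either agrees with $u$ or lies off its support. This gives $\langle\theta',v\rangle\ge c_l-c_{l+1}=b$, a contradiction.

Thus $\langle u,v\rangle\le0$, and so $\Gamma(\theta')\le\Gamma(\theta)$. Since $\Gamma(0)=0$, every iterate satisfies $\|\theta\|_\infty\le c_1=bk$. Let $b$ decrease to $1+2\eta$. ∎

**Proof of Example 1.** Let $v_j=e_1+\dots+e_j$ and $p_j=\langle\theta,v_j\rangle$, with $p_0=0$. Set $U_0=\ell_0=0$, and $U_j=2^{j-1}$, $\ell_j=1-2^{j-1}$ for $j\ge1$.

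We show by induction that, from any $\theta$, a finite sequence using only $v_1,\dots,v_j$ can make $p_j\ge U_j$, and another can make $p_j\le\ell_j$. The case $j=0$ is trivial. For the inductive step, note that $v_1,\dots,v_{j-1}$ do not change $\theta(j)$.

- While $\theta(j)<1-\ell_{j-1}$, make $p_{j-1}\le\ell_{j-1}$ and then present $v_j$ with score $1$. Since $p_j<1$, this is a miss, and $\theta(j)$ rises by $(1-\alpha)\eta$. When the loop ends, make $p_{j-1}\ge U_{j-1}$. Then $p_j\ge1-\ell_{j-1}+U_{j-1}=U_j$.
- While $\theta(j)>-U_{j-1}$, make $p_{j-1}\ge U_{j-1}$ and then present $v_j$ with score $0$. This is covered, and $\theta(j)$ falls by $\alpha\eta$. When the loop ends, make $p_{j-1}\le\ell_{j-1}$. Then $p_j\le\ell_{j-1}-U_{j-1}=\ell_j$.

Now run the first loop for $j=k$, starting from $\theta=0$. Group $k$ appears only in misses, and $\theta(k)$ reaches $1-\ell_{k-1}=2^{k-2}$ in steps of size at most $\eta$.

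For the comparison, a one-group instance keeps its parameter in $[-\eta,1+\eta]$. Each of the $k$ patterns thus contributes at most $1+1/\eta$ to any $|S_t(i)|$. ∎

## B Detail of Section 3

**Lemma 4.** *Let $n\ge2$ and $d$ be positive integers with $n+d\le k$, and let $108\cdot2^{-d}\le\nu\le1$. There is an environment that, against every learner and on every realization, forces*
$$
\|S_T\|_\infty\ge\min\left\{\frac{\log n}{6\nu},\ \frac{\alpha\nu T}{220}\right\}.
$$

**Proof.** The scores can be arbitrary. For the current error vector $S$ and $i\le n$, define
$$
z_i=S(i)-\sum_{j=1}^d2^{-j}S(n+j),\qquad P=\sum_{i=1}^ne^{\nu z_i},\qquad p_i=\frac{e^{\nu z_i}}{P}.
$$
Then $z_i\le2\|S\|_\infty$, and initially $P=n$.

If $\max_ip_i>2/3$, the environment presents the zero pattern in all remaining rounds. Otherwise there is a set $I\subset\{1,\dots,n\}$ whose mass $\pi=\sum_{i\in I}p_i$ lies in $[1/3,2/3]$. Indeed, take a single index of mass at least $1/3$ if one exists, and otherwise add indices until the mass first reaches $1/3$.

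Choose $\zeta\in[\nu/108,\nu/54]$ such that $x=\pi+\zeta$ is a multiple of $2^{-d}$. This is possible because the interval has length at least $2^{-d}$. Since $0<x<1$, it has a $d$-digit binary expansion. Present the pattern whose first $n$ coordinates are the indicator of $I$, whose next $d$ coordinates are these digits, and whose other coordinates are zero.

With outcome $\xi$, each $z_i$ changes by $\xi(\mathbf 1[i\in I]-x)$. Under $p$, the variable $\mathbf 1[i\in I]-x$ has mean $-\zeta$ and second moment at least $\pi(1-\pi)\ge2/9$. Using $e^y\ge1+y+y^2/3$ for $|y|\le1$, the new potential $P'$ satisfies
$$
\frac{P'}{P}\ge1-\nu\xi\zeta+\frac{2}{27}\nu^2\xi^2 .
$$

- If $\xi=-\alpha$, this is at least $1+\alpha\nu^2/108$.
- If $\xi=1-\alpha\ge1/2$, it is at least $1+\nu^2\xi\left(\frac{2\xi}{27}-\frac1{54}\right)\ge1+\nu^2/108$.

So $P$ grows by a factor of at least $1+\alpha\nu^2/108$ in each such round.

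If the environment switches to zero patterns, then some $e^{\nu z_i}>2P/3\ge2n/3\ge n^{1/3}$, which gives $z_i\ge(\log n)/(3\nu)$. If it never switches, then after $T$ rounds
$$
\nu\max_iz_i\ge\log(P/n)\ge T\log\left(1+\frac{\alpha\nu^2}{108}\right)\ge\frac{\alpha\nu^2T}{110}.
$$
In both cases, conclude with $\|S_T\|_\infty\ge\max_iz_i/2$. ∎

**Proof of Theorem 4.**

*Upper bounds.* Both arguments are standard, and use the learner's ability to choose $\xi_t\in\{1-\alpha,-\alpha\}$.

First, let $\nu=\sqrt{\log(2k)/(\alpha T)}\le1$, and choose $\xi_t$ to minimize $Q_t=\sum_i2\cosh(\nu S_t(i))$. This minimum is at most the expectation under a random outcome that equals $1-\alpha$ with probability $\alpha$ and $-\alpha$ otherwise. That outcome has mean zero and variance at most $\alpha$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Q_t\le(1+\alpha\nu^2)Q_{t-1}$. With $Q_0=2k$,
$$
\|S_T\|_\infty\le\frac{\log(2k)}{\nu}+\alpha\nu T=2\sqrt{\alpha T\log(2k)}.
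$$

Second, keep a separate running sum of $\xi_t$ for each pattern. Force a miss if the current pattern's sum is nonpositive, and force coverage otherwise. Every sum stays in $[-1,1]$, and each group belongs to $2^{k-1}$ patterns.

*Lower bounds for $k\ge12$.* Apply Lemma 4 with $n=2$, $d=k-2$ and
$$
\nu=\max\{(\alpha T)^{-1/2},\ 432\cdot2^{-k}\}\le1.
$$
Both terms in the lemma are at least a constant times $\min\{\sqrt{\alpha T},2^k\}$.

If $\alpha T\le4^{k-\sqrt k}$, take instead $n=\lceil\sqrt k\rceil$, $d=k-n$ and
$$
\nu=\max\left\{\nu_0,\ 216\cdot2^{\sqrt k-k}\right\},\qquad\nu_0=\sqrt{\frac{\log n}{\alpha T}}.
$$
Then $108\cdot2^{-d}\le\nu\le1$. Also $2^{\sqrt k-k}\le(\alpha T)^{-1/2}\le\nu_0$, so $\nu_0\le\nu\le216\nu_0$. Both terms in the lemma are therefore at least a constant times $\sqrt{\alpha T\log n}$. Finally, $\log n\ge\frac14\log(2k)$.

*Lower bounds for $k\le11$.* Here both claimed lower bounds are at most $c$ times an absolute constant, so it suffices to show $\mathcal V_T(k)\ge1/4$. Present $e_1$ until $|S_t(1)|\ge1/4$, and the zero pattern afterwards. A miss changes $S_t(1)$ by at least $1/2$, so the stopping condition holds no later than the first miss. If there is no miss, it holds by round $T$, because $\alpha T\ge\log2>1/4$. ∎
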